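\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{,}
\newtheorem{mythm}{Theorem}
\newcommand{\Mta}{M$_{\mathrm{t}\alpha}$}

\begin{document}

\title{Connecting the Latent Multinomial One Individual at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{SB} show that a configuration matrix of zeros and ones that contains the columns of the identity has a lattice basis which is also a Markov basis. Their theorem justifies a sampler for capture-recapture data with identification errors. We give a proof of a few lines. A vector of latent counts is written as a sum of individuals, and each individual in turn is replaced by the records that it generates. Every vector on the resulting path is a sum of non-negative terms, and by linearity the last one depends only on the data. The same linear map supplies the moves and shows that they span the lattice. The proof uses only the definitions and allows the matrix to have any non-negative integer entries.
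\end{abstract}

\section{Introduction}\label{sect:intro}

Capture-recapture studies rely on recognizing an individual each time it is encountered. When recognition is based on genetic samples or photographs, one animal may appear in the data under several identities \citep{Link,BH}. The latent multinomial model of \citet{Link} describes such data by
\begin{equation}\label{eq:con}
\bm y=\bm A\bm x,
\end{equation}
where $\bm y$ counts the recorded histories, $\bm x$ counts the true histories, and the configuration matrix $\bm A$ is known. The model is fitted with a Markov chain that changes $\bm x$ by one vector at a time from a fixed subset of the kernel of $\bm A$. Proposals with a negative count are rejected, so a poor choice of subset can leave some solutions of (\ref{eq:con}) out of reach. A subset that avoids this for all $\bm y$ is a Markov basis \citep{DS}.

Our subject is Theorem 1 of \citet{SB} (hereafter SB2015), which gives a lattice basis that is a Markov basis for models with what they call simple corruptions. Later work has gone in two directions. \citet{BSNP} treat more complicated errors with dynamic moves that add or remove one error. \citet{McV}, who views the solutions of (\ref{eq:con}) as the integer points of a polytope, and \citet{HK} study more generally when a lattice basis is a Markov basis.

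Here we simplify the argument and claim no new theorem. The basis is that of SB2015, given for two occasions by \citet{Link}. Joining every solution to the error-free one is also a familiar strategy \citep[compare][]{BSNP}. Our proof rests on the fact that paths between count vectors can be added, so that only a population of one individual needs attention. This fact is standard for presentations of commutative monoids, where connectivity is a congruence \citep[see][]{MO,OW}, and a polynomial form of the substitution that we make appears in \citet{CT}. No result from these sources is needed. We give the definitions in the next section, followed by the proof, an example in which the conditions fail, and a comparison with other arguments.

\section{Background from algebraic statistics}\label{sect:basis}

Let $\bm A$ be an $n\times d$ integer matrix, let $\mathbb N=\{0,1,\ldots\}$, and let $\bm e_1,\ldots,\bm e_d$ be the unit vectors in $\mathbb Z^d$. The fiber of $\bm y$ and the lattice kernel are
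\[
\mathcal F_{\bm y}=\{\bm x\in\mathbb N^d:\bm A\bm x=\bm y\}
\qquad\text{and}\qquad
\ker_{\mathbb Z}(\bm A)=\{\bm x\in\mathbb Z^d:\bm A\bm x=\bm 0\}.
\]
Members of the lattice kernel are called moves. A set of moves is a lattice basis if it is linearly independent and every move is an integer combination of its members.

A finite set of moves $\mathcal L$ connects two points of $\mathcal F_{\bm y}$ if they are joined by a path in $\mathcal F_{\bm y}$ whose steps each add or subtract a member of $\mathcal L$. We also allow steps that change nothing, since they can be deleted. Paths can be reversed and concatenated, so two points that are connected to a third are connected to each other. We call $\mathcal L$ a Markov basis if it connects any two points that lie in the same fiber.

\section{Simple Corruptions and Model \Mta}\label{sect:mta}

In model \Mta{} a true history has one symbol for each of $K$ occasions: 0 for no capture, 1 for a correct identification and 2 for an incorrect one. The 1s, if there are any, form one recorded history, and each 2 creates a separate record with a single capture. Thus an animal with true history $12$ is recorded as $10$ and $01$. An analyst who took these records at face value would count two correctly identified animals in place of one. Making this replacement for each animal in turn proves the following theorem.

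\begin{mythm}\label{thm:main}
Let $\bm A$ be an $n\times d$ matrix such that (i) its entries are non-negative integers and (ii) each column of the $n\times n$ identity matrix occurs among its columns. Then $\ker_{\mathbb Z}(\bm A)$ has a lattice basis $\mathcal L$ that is a Markov basis.
\end{mythm}

Condition (i) says that each individual contributes some number of copies of each record. The theorem of SB2015 is the case in which this number is always 0 or 1. Condition (ii) says that each record could have been the sole contribution of one individual.

\medskip
\noindent\textit{Proof.} Order the coordinates so that the first $n$ columns of $\bm A$ form the identity. For $\bm x\in\mathbb Z^d$, let $\bm x^*$ be the vector $\bm A\bm x$ followed by $d-n$ zeros. The map $\bm x\mapsto\bm x^*$ is linear and $\bm A\bm x^*=\bm A\bm x$. Hence each
\[
\bm v_j=\bm e_j-\bm e_j^*
\]
is a move, with $\bm v_j=\bm 0$ for $j\le n$. Take $\mathcal L=\{\bm v_{n+1},\ldots,\bm v_d\}$.

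\textit{Lattice basis.} The members of $\mathcal L$ are independent because their last $d-n$ coordinates form an identity matrix. Any move $\bm x$ has $\bm x^*=\bm 0$, so $\bm x=\bm x-\bm x^*=\sum_{j>n}x_j\bm v_j$.

\textit{Markov basis.} Write $\bm x\in\mathcal F_{\bm y}$ as a sum of unit vectors, $\bm e_{j_1}+\cdots+\bm e_{j_N}$, and star the terms one at a time:
\begin{equation}\label{eq:path}
\bm e_{j_1}^*+\cdots+\bm e_{j_k}^*+\bm e_{j_{k+1}}+\cdots+\bm e_{j_N},
\qquad k=0,\ldots,N.
\end{equation}
Step $k$ subtracts the move $\bm v_{j_k}$, and every term is non-negative by (i). So (\ref{eq:path}) is a path in $\mathcal F_{\bm y}$ from $\bm x$ to $\bm x^*=(\bm y',\bm 0')'$, which is the same point for every $\bm x$ in the fiber. \hfill$\square$

\medskip
To illustrate, take model \Mta{} with $K=2$ and index the unit vectors by true histories. The error-free histories $01$, $10$ and $11$ supply the identity columns, and the other six give
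\[
\begin{array}{lll}
\bm v_{00}=\bm e_{00}, &\quad& \bm v_{12}=\bm e_{12}-\bm e_{01}-\bm e_{10},\\
\bm v_{02}=\bm e_{02}-\bm e_{01}, && \bm v_{21}=\bm e_{21}-\bm e_{01}-\bm e_{10},\\
\bm v_{20}=\bm e_{20}-\bm e_{10}, && \bm v_{22}=\bm e_{22}-\bm e_{01}-\bm e_{10}.
\end{array}
\]
These are the six moves listed for this model in SB2015. For three animals with histories $02$, $12$ and $11$, the path (\ref{eq:path}), without its final idle step, is
\[
\bm e_{02}+\bm e_{12}+\bm e_{11}
\;\longrightarrow\;
\bm e_{01}+\bm e_{12}+\bm e_{11}
\;\longrightarrow\;
\bm e_{01}+(\bm e_{01}+\bm e_{10})+\bm e_{11}.
\]
It ends at the face-value reading of the data $\bm y=(2,1,1)'$.

The null history $00$ gives a zero column of $\bm A$, so the non-empty fibers of this model are infinite. The proof covers zero columns and repeated columns without a separate case.

\section{Example: Dropping Either Condition}\label{sect:example}

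The classical twisted cubic configuration shows that neither condition of Theorem \ref{thm:main} can be omitted. The matrices
\[
\bm A_1=\begin{pmatrix}1&1&1&1\\0&1&2&3\end{pmatrix}
\qquad\text{and}\qquad
\bm A_2=\begin{pmatrix}1&0&-1&-2\\0&1&2&3\end{pmatrix}
\]
differ by a row operation, so they have the same moves and the same collection of fibers. The first satisfies only (i) and the second only (ii). For $\bm A_1$, the fibers of $(2,2)'$, $(2,3)'$ and $(2,4)'$ are
\[
\{\bm e_1+\bm e_3,\;2\bm e_2\},\qquad
\{\bm e_1+\bm e_4,\;\bm e_2+\bm e_3\},\qquad
\{\bm e_2+\bm e_4,\;2\bm e_3\}.
\]
A Markov basis must contain the difference of each pair, up to sign. It therefore has at least three members, while every lattice basis has two.

\section{Discussion}\label{sect:discuss}

We have obtained the moves, their spanning property and the connecting paths from the single map $\bm x\mapsto\bm x^*$. There are two standard routes with which to compare this.

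The algebraic route encodes the moves as binomials, shows by eliminating variables that they generate the toric ideal of $\bm A$, and applies the Fundamental Theorem of Markov Bases \citep{DS}. The path (\ref{eq:path}) performs that elimination directly on the counts, so polynomial rings and the Fundamental Theorem are not needed.

The elementary route is a descent. With $\bm A=(\bm I\;\,\bm B)$, one solves for the first $n$ counts and identifies the fiber with $\{\bm z\in\mathbb N^{d-n}:\bm B\bm z\le\bm y\}$. One then finds a move that reduces a distance, checks that it preserves the inequalities, and repeats until the distance is zero. In our proof the whole path is one formula. There is no change of coordinates, no move to select and no distance to track, and non-negativity is visible term by term.

The descent is itself short and can produce the same paths, so the saving over it is modest and lies in what has to be verified. Our comparison is also with these two methods and not with particular texts. We were unable to consult the supplementary proof of SB2015 or the proofs in \citet{McV} and \citet{HK}, and cannot rule out that an equally brief argument appears there.

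Working with individuals also gives shortest paths. Let $\bm x$ and $\tilde{\bm x}$ lie in the same fiber, and let $\bm w$ be their coordinatewise minimum, which counts the individuals that they share. The proof joins $\bm x-\bm w$ to $\tilde{\bm x}-\bm w$, and adding $\bm w$ throughout gives a path from $\bm x$ to $\tilde{\bm x}$ with $\sum_{j>n}|x_j-\tilde x_j|$ non-zero steps. No path is shorter, because a member of $\mathcal L$ changes exactly one of the last $d-n$ coordinates, and changes it by one.

\begin{thebibliography}{99}

\bibitem[Bonner and Holmberg(2013)]{BH}
Bonner, S.~J. and Holmberg, J. (2013). Mark-recapture with multiple, non-invasive marks. \textit{Biometrics} 69, 766--775.

\bibitem[Bonner et~al.(2016)]{BSNP}
Bonner, S.~J., Schofield, M.~R., Noren, P. and Price, S.~J. (2016). Extending the latent multinomial model with complex error processes and dynamic Markov bases. \textit{Annals of Applied Statistics} 10, 246--263. arXiv:1504.00441.

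\bibitem[Conti and Traverso(1991)]{CT}
Conti, P. and Traverso, C. (1991). Buchberger algorithm and integer programming. In \textit{Applied Algebra, Algebraic Algorithms and Error-Correcting Codes}, Lecture Notes in Computer Science 539, 130--139. Springer.

\bibitem[Diaconis and Sturmfels(1998)]{DS}
Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. \textit{Annals of Statistics} 26, 363--397.

\bibitem[Hazelton and Karimi(2024)]{HK}
Hazelton, M.~L. and Karimi, M. (2024). When lattice bases are Markov bases. \textit{Statistics \& Probability Letters}.

\bibitem[Link et~al.(2010)]{Link}
Link, W.~A., Yoshizaki, J., Bailey, L.~L. and Pollock, K.~H. (2010). Uncovering a latent multinomial: analysis of mark-recapture data with misidentification. \textit{Biometrics} 66, 178--185.

\bibitem[Matusevich and Ojeda(2020)]{MO}
Matusevich, L.~F. and Ojeda, I. (2020). Binomial ideals and congruences on $\mathbb N^n$. arXiv:2003.03861.

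\bibitem[McVeagh(2021)]{McV}
McVeagh, M. (2021). \textit{Efficient Markov bases for $\mathbb Z$-polytope sampling}. Ph.D. thesis, Massey University.

\bibitem[O'Neill and White(2020)]{OW}
O'Neill, C. and White, I. (2020). On minimal presentations of shifted affine semigroups with few generators. arXiv:2006.01396.

\bibitem[Schofield and Bonner(2015)]{SB}
Schofield, M.~R. and Bonner, S.~J. (2015). Connecting the latent multinomial. \textit{Biometrics} 71, 1070--1080. arXiv:1504.04566.

\end{thebibliography}

\end{document}
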